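# The Price of Robust Stability: Order and Parameter Bounds for On-Policy Learning of Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to absolute constants, how large a policy must be if it is to be learned on-policy with a robust stability certificate. We consider locally Lipschitz continuous-time controllers and minimal linear plants with $n\ge2$ states, $m$ inputs, and $p$ outputs. For every such plant, the closed loop must converge from a common initial condition to an asymptotically stable compact set on which the policy is stabilizing. No level of performance is required. We prove that the least order of the policy is $\Theta(n\min\{m,p\})$ and that the least number of tuned parameters is $\Theta(n\max\{m,p\})$. For single-input single-output plants, the latter number is exactly $2n-1$. If convergence is required without asymptotic stability, order $n-1$ and one parameter suffice. The general upper bounds are attained by an actor-critic controller that learns the linear quadratic Gaussian (LQG) compensator from every initial condition. The bounds concern the policy rather than the internal state of the learner, and they do not cover hybrid controllers.

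## I. Introduction

Learning controllers adjust a feedback policy while it acts on the plant. Their convergence on an ideal model says little about their behavior under perturbations. Borghesi, Bosso, and Notarstefano [1] therefore proposed a stronger specification: plant, learner, and dither generator must together have a compact asymptotically stable set on which the policy is the desired one. This property survives small perturbations in a practical sense [2, Ch. 7]. It is achieved in [1] for the state-feedback linear quadratic regulator (LQR), with a known input matrix and matched uncertainty in a known convex set.

This article asks what the specification costs. We measure a policy by its order $N$ and by the number $k$ of real parameters through which the learner adjusts it. Table I gives the answer. Under the specification of [1], learning any stabilizing policy takes, up to constants, as many states and parameters as learning the optimal one.

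**TABLE I. Size of a continuously tuned policy for all minimal plants of order $n\ge2$, where $r=\min\{m,p\}$ and $\bar r=\max\{m,p\}$**

| Requirement | Order | Tuned parameters |
|---|---|---|
| Convergence to a stabilizing policy | $n-1$ suffices | $1$ suffices |
| Asymptotically stable attractor, stabilizing policy | $N>nr/8$ is necessary | $k\ge\max\{2n-1,\ n(\bar r-1)+1\}$ is necessary |
| Globally asymptotically stable attractor, LQG policy | $nr$ suffices | $2n(m+p)+1$ suffices |

*Universal Adaptive Stabilization:* Every minimal plant has a stabilizing compensator of order $n-1$ [3]. Mårtensson [4] showed that knowing such an order is enough for adaptive regulation, by moving one parameter along a dense curve of compensators. Necessary conditions were studied in [5]. Mårtensson's theorem gives convergence but no asymptotically stable attractor. Our lower bounds show that it has no robustly stable counterpart of comparable size among locally Lipschitz controllers. They also add a quantitative entry to the limitations of continuous tuning that motivate logic-based switching [6].

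*Output-Feedback Learning:* Data-driven designs commonly use non-minimal realizations built from input-output filters [7], [8], and the dimension spanned by the standard filters is computed in [9]. These works concern particular architectures. Policy optimization for one fixed plant is studied in [10], [11]. Our bounds apply to every learning rule in the class considered and come from the need to handle a family of plants.

*Topology of Linear Systems:* The closest classical result is due to Hazewinkel [12]: if $m,p\ge2$, a minimal realization cannot be chosen continuously for all plants. Delchamps [13] studied the associated bundle and its consequences for identification. These results do not bound the size of a stabilizer, which need not realize any prescribed transfer matrix.

*Article Contribution:* The main contributions are the two lower bounds of Table I, which to our knowledge are new. For the order, we construct rank-one plants whose poles move in the complex plane and prove a Borsuk–Ulam theorem for them. The parameter manifold adapts the binary-tree constructions used in [14], [15]. For the number of parameters, we combine a homological argument with plants having an almost hidden unstable mode, whose fragility is familiar from gain margin theory [16]. We also treat the static state-feedback setting of [1] and construct controllers that match all the bounds up to constants.

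Section II formulates the problem, and Section III describes the matching controller. The results are stated in Section IV and proved in Section V, with the proofs of the lemmas deferred to the Appendix. Section VI gives examples.

*Notation:* Throughout, $n\ge2$. We write $\partial=d/dt$, $e_i$ for a coordinate vector, and $\mathbb S^j$ for the unit sphere of $\mathbb R^{j+1}$. Eigenvalues of symmetric matrices are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. UGAS means uniformly globally asymptotically stable, in the sense of [2]. Cohomology has coefficients in $\mathbb Z_2$.

## II. Preliminaries and Problem Setup

### A. Plants and Policies

Consider a controllable and observable system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p. \tag{1}$$
A *plant* $\Sigma$ is a similarity class of such triples or, equivalently, a strictly proper transfer matrix $G$ of McMillan degree $n$. The plants form a smooth manifold $\mathcal P$ of dimension $n(m+p)$, and the projection from triples to plants is a smooth submersion [12], [13].

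A *policy of order $N$* is a point $\kappa=(A_c,B_c,C_c,D_c)$ of the Euclidean space $\mathbb K_N$ of compensators
$$\dot\eta=A_c\eta+B_cy,\qquad u=C_c\eta+D_cy,\qquad\eta\in\mathbb R^N.$$
If $K$ is its transfer matrix, the closed-loop characteristic polynomial is
$$\chi(s)=\det(sI-A)\det(sI-A_c)\det\big(I-G(s)K(s)\big). \tag{2}$$
The policy *stabilizes* $\Sigma$ if $\chi$ is Hurwitz.

Fix positive definite output and input weights $Q,R$, and positive definite input and sensor noise intensities $W_u,W_y$. Let $P,Z$ be the stabilizing solutions of
$$A^\top P+PA-PBR^{-1}B^\top P+C^\top QC=0,$$
$$AZ+ZA^\top-ZC^\top W_y^{-1}CZ+BW_uB^\top=0.$$
The LQG compensator $(A^\star,B^\star,C^\star,0)$ is given by
$$C^\star=-R^{-1}B^\top P,\qquad B^\star=ZC^\top W_y^{-1},\qquad A^\star=A+BC^\star-B^\star C. \tag{3}$$
It is stabilizing, depends smoothly on $(A,B,C)$, and undergoes the same similarity transformations as the plant.

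### B. Robustly Stable On-Policy Stabilization

We consider an exosystem and a controller of the form
$$
\begin{aligned}
\dot w&=\phi(w),\quad d=h(w)&&\text{dither}\\
\dot z&=\varphi(y,\eta,z,d)&&\text{learning dynamics}\\
\dot\eta&=f(y,\eta,z,d),\quad u=\pi(y,\eta,z,d)&&\text{applied policy.}
\end{aligned}\tag{4}
$$
Here $\eta\in\mathbb R^N$, $w$ lies in a compact set $\mathcal W$, and $z$ lies in a closed set $\mathcal Z\subset\mathbb R^\ell$. Both sets are forward invariant, and all maps are locally Lipschitz.

For frozen $z$ and $d=0$, we assume that $(f,\pi)$ vanishes and is differentiable at $(y,\eta)=0$, with Jacobian continuous in $z$. This Jacobian is a policy. The controller has *$k$ tuned parameters*, $k\ge1$, if the Jacobian equals $\kappa(\psi(z))$ for continuous maps
$$\psi:\mathcal Z\to\mathbb R^k,\qquad\kappa:\psi(\mathcal Z)\to\mathbb K_N.$$
One can always take $k=\ell$, so lower bounds on $k$ also bound the dimension of the learner. The *learning set* of a plant is
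$$\mathcal L(\Sigma)=\{z\in\mathcal Z:\ \kappa(\psi(z))\text{ stabilizes }\Sigma\}.$$

**Definition 1.** Controller (4) *robustly learns to stabilize* $\mathcal F\subset\mathcal P$ if there is a point $(w_0,\eta_0,z_0)$ with the following property. For every $\Sigma\in\mathcal F$, the interconnection of (1) and (4) has a compact asymptotically stable set
$$\mathcal A\subset\mathcal W\times\mathbb R^n\times\mathbb R^N\times\mathcal L(\Sigma)$$
that attracts the solution starting from $(w,x,\eta,z)=(w_0,0,\eta_0,z_0)$.

**Remark 1.** This is the output-feedback form of [1, Def. 1], with "optimal" weakened to "stabilizing" and a common initial condition added. That condition says that the controller can be started without knowing the plant, and it is automatic when $\mathcal A$ is globally attractive. Nonlinear policies are included through their linearization.

## III. An Actor-Critic Controller

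We now describe the controller used for the upper bounds. It learns any smooth model-based design.

**Assumption 1.** We are given an open set $\mathcal U\subset\mathcal P$ and smooth maps $\mathcal T:\mathcal U\to\mathbb R^k$ and $\kappa:\mathbb R^k\to\mathbb K_N$ such that $\kappa(\mathcal T(\Sigma))$ stabilizes $\Sigma$ for all $\Sigma\in\mathcal U$.

Suitable maps, including ones with $\mathcal U=\mathcal P$, are supplied in Section V-D.

### A. Critic: Plant Identifier

Let $\bar n=(3n+1)(m+p)$ and $\rho=n+(3n+1)m$. Write vectors of $\mathbb R^{\bar n}$ as $(u_j,y_j)_{j=0}^{3n}$. Let $J$ send $(x,u_0,\dots,u_{3n})$ to the vector with these inputs and with
$$y_j=CA^jx+\sum_{i<j}CA^{j-1-i}Bu_i.$$
By observability, the range $\mathcal B$ of $J$ has dimension $\rho$. Let $\Pi$ be the orthogonal projector onto $\mathcal B^\perp$.

The plant can be recovered from $\Pi$ by data-driven simulation [17] followed by realization [18]. Let $E_0$ insert a vector in the slot $u_n$, and let $E_1$ insert a vector in the slots $y_{n+1},\dots,y_{3n}$. If $\mu$ stacks the Markov parameters $\mu_i=CA^{i-1}B$, $1\le i\le2n$, then $\Pi(E_0+E_1\mu)=0$. Observability also makes $\Pi E_1$ injective. Hence the formula
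$$\hat\mu=-(E_1^\top SE_1)^{-1}E_1^\top SE_0 \tag{5}$$
returns $\mu$ at $S=\Pi$.

Form $H=[\hat\mu_{i+j-1}]_{i,j=1}^n$ and $H^+=[\hat\mu_{i+j}]_{i,j=1}^n$. Let $U,V$ be orthonormal bases of the dominant $n$-dimensional left and right singular subspaces of $H$, and set
$$[\hat A\ \ \hat B]=(U^\top HV)^{-1}U^\top\big[H^+V\ \ \operatorname{col}(\hat\mu_1,\dots,\hat\mu_n)\big],\qquad\hat C=[\hat\mu_1\ \cdots\ \hat\mu_n]V. \tag{6}$$
Let $\mathcal O$ be the open set of symmetric $S$ such that (5) is defined, the $n$th singular value of $H$ exceeds the next one (taken as zero if absent), and (6) is minimal.

Changing $U,V$ changes (6) by a similarity, and the bases can locally be chosen smoothly. We thus obtain a smooth map $\hat\Sigma:\mathcal O\to\mathcal P$ that does not depend on the plant. At $S=\Pi$ we have $H=O_nC_n$ and $H^+=O_nAC_n$, where $O_n,C_n$ are the $n$-block observability and controllability matrices. Then (6) is similar to $(A,B,C)$ through $C_nV$, so
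$$\Pi\in\mathcal O,\qquad\hat\Sigma(\Pi)=\Sigma. \tag{7}$$

The critic estimates $\Pi$ from a Gramian $\Gamma\succeq0$. Let $\Delta_j$ be the $j$th elementary symmetric function of the eigenvalues of $\Gamma$, which is a polynomial in its entries. When $\Delta_\rho>0$, define
$$S(\Gamma)=\frac1{\Delta_\rho}\sum_{j=0}^{\rho}(-1)^j\Delta_{\rho-j}\Gamma^j. \tag{8}$$
For $\operatorname{rank}\Gamma=\rho$, this is a classical expression for the projector onto $\ker\Gamma$; cf. [19].

### B. Actor: Parameter Update

Let $\hat\theta=\mathcal T\circ\hat\Sigma$ on the open set $\mathcal O'=\hat\Sigma^{-1}(\mathcal U)$. Choose countably many smooth functions $\sigma_i\ge0$, $i\ge1$, with compact supports in $\mathcal O'$ and with positivity sets covering $\mathcal O'$. Scale them so that $\sigma_i$ and $\sigma_i\hat\theta$ have $C^1$ norm at most $2^{-i}$. Then $\sigma=\sum_i\sigma_i$ is positive exactly on $\mathcal O'$. Both $\sigma$ and $\sigma\hat\theta$, extended by zero, are bounded and Lipschitz.

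> **Algorithm 1**
>
> *Initialization:* any $\eta,\zeta,\theta$, any $\Gamma\succeq0$, and any dither amplitude $\varepsilon>0$.
>
> *Dither:* with $w=(\cos\tau,\sin\tau)$, $\dot\tau=1$, and $L=5n+N$, let $d=(d_0,d_1)\in\mathbb R\times\mathbb R^m$ be
> $$d_0=\max\{0,-\sin\tau\},\qquad d_{1,i}=\varepsilon\sum_{j=1}^{L}\sin\big(((i-1)L+j)\tau\big). \tag{9}$$
>
> *Filters:* with $\Lambda(s)=(s+1)^{3n+1}$ and $\zeta=(\zeta_0,\partial\zeta_0,\dots,\partial^{3n}\zeta_0)\in\mathbb R^{\bar n}$,
> $$\Lambda(\partial)\zeta_0=(u,y),\qquad\dot\Gamma=-\Gamma+\zeta\zeta^\top. \tag{10}$$
>
> *Parameter dynamics:* with $S=S(\Gamma)$, and with $F=0$ when $\Delta_\rho=0$,
> $$\dot\theta=\frac{d_0}{1+|\mathrm D\kappa(\theta)|}\,\frac{F}{1+|F|},\qquad F=\frac{\Delta_\rho}{1+\Delta_\rho}\,\sigma(S)\big(\hat\theta(S)-\theta\big). \tag{11}$$
>
> *System input:* with $(A_c,B_c,C_c,D_c)=\kappa(\theta)$,
> $$\dot\eta=A_c\eta+B_cy,\qquad u=C_c\eta+D_cy+d_1. \tag{12}$$

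Here $z=(\zeta,\Gamma,\theta)$ and $\psi(z)=\theta$. The policy always remains in the loop, but its parameters are held during half of each period. Holding parameters to secure excitation is a device from adaptive pole placement [20].

**Remark 2.** Algorithm 1 serves as an existence proof. We do not optimize the dimension of its critic or its numerical conditioning.

## IV. Main Result

### A. Lower Bounds

**Theorem 1 (Order).** Let $\nu$ be the largest power of two not exceeding $n$. If controller (4) robustly learns to stabilize $\mathcal P$, then
$$N\ \ge\ \max\Big\{n-1,\ \frac{\nu r}{2}-(n-\nu)\Big\}\ >\ \frac{nr}{8}.$$
If, in addition, $n$ is a power of two, $\bar r\ge nr$, and $D_c=0$ for all parameter values, then $N\ge nr$.

**Theorem 2 (Parameters).** If controller (4), of any order $N$, robustly learns to stabilize $\mathcal P$, then
$$k\ \ge\ \max\{2n-1,\ n(\bar r-1)+1\}\ \ge\ \frac{n\bar r}{2}.$$

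For the setting of [1], let $p=n$ and let $\mathcal P_{\rm sf}$ be the open set of plants that have a realization with $C=I$.

**Theorem 3 (Static state feedback).** Let $m\le n$ and $j=\min\{m,\lfloor n/2\rfloor\}$. If controller (4) has $N=0$ and robustly learns to stabilize $\mathcal P_{\rm sf}$, then
$$k\ \ge\ j(n-j)+1\ >\ \frac{mn}{4}.$$

### B. Upper Bounds

**Theorem 4.** For every $\varepsilon>0$, Algorithm 1 with suitable maps $\mathcal T,\kappa$ robustly learns to stabilize:

1. $\mathcal P$, with $N=nr$, $k=2n(m+p)+1$, and $D_c=0$; the learned policy has the transfer matrix of the LQG compensator;
2. $\mathcal P$, with $N=n-1$ and $k=2n-1$, if $m=p=1$;
3. $\mathcal P_{\rm sf}$, with $N=0$ and $k=mn$; the learned policy is the LQR gain.

In each case the attractor is a UGAS periodic orbit on which $\theta$ is constant and $(x,\eta)$ is proportional to $\varepsilon$.

Thus the least order is $\Theta(nr)$, the least number of parameters is $\Theta(n\bar r)$, and one controller attains both. The bounds coincide in three cases:

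- $N=n-1$ and $k=2n-1$ for single-input single-output plants;
- $k=n$ for single-input static state feedback;
- $N=nr$ under the last hypotheses of Theorem 1.

The next result shows that the gap from order $n-1$ and one parameter is caused by asymptotic stability.

**Theorem 5.** There is a controller (4) with $N=n-1$ and $k=1$ such that, for every $\Sigma\in\mathcal P$ and every initial condition, the solution is bounded and the policy converges to one that stabilizes $\Sigma$.

**Remark 3.** Theorems 1–3 hold for every dither and every dimension of the learner. They are worst-case statements. They do not exclude smaller controllers that fail on a thin set of plants or that use jumps.

## V. Analysis

### A. From Robust Learning to Continuous Design

**Proposition 1.** If controller (4) robustly learns to stabilize $\mathcal F$, there is a continuous map $\theta_*:\mathcal F\to\psi(\mathcal Z)\subset\mathbb R^k$ such that $\kappa(\theta_*(\Sigma))$ stabilizes $\Sigma$ for all $\Sigma\in\mathcal F$.

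*Proof.* Fix a realization of a plant in $\mathcal F$, with attractor $\mathcal A$. Stabilization is an open condition and $\mathcal A$ is compact. Hence there is $\epsilon>0$ such that the policy stabilizes all nearby triples whenever the closed-loop state is within $\epsilon$ of $\mathcal A$.

Asymptotic stability of a compact set is locally uniform [2, Ch. 7]. So there are $\delta,T_1>0$ such that solutions starting within $\delta$ of $\mathcal A$ stay within $\epsilon/2$ and are within $\delta/2$ at time $T_1$. The solution from the common initial condition is within $\delta/2$ at some time $T$.

By continuous dependence on $[0,T_1]$ and $[0,T]$, these finite-time statements hold for all sufficiently close triples, with $\epsilon,\delta$ in place of $\epsilon/2,\delta/2$. Induction over intervals of length $T_1$ shows that, for those triples, the solution from the common initial condition is complete and its policy is stabilizing for all $t\ge T$.

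We have covered $\mathcal F$ by open sets $\mathcal U_i\subset\mathcal P$ with associated times $T^{(i)}$. Since $x(0)=0$, the learner state $z(t;\Sigma)$ does not depend on the realization, and it is jointly continuous. Take a partition of unity $\{\beta_i\}$ subordinate to the cover, and put $T(\Sigma)=\sum_i\beta_i(\Sigma)T^{(i)}$. Then $T(\Sigma)\ge T^{(i)}$ for some $i$ with $\Sigma\in\mathcal U_i$. The map $\theta_*(\Sigma)=\psi(z(T(\Sigma);\Sigma))$ has the required property. ∎

The lower bounds use only this conclusion. They therefore also apply to offline methods whose output depends continuously on the plant. Transposing plants and policies preserves the conclusion on $\mathcal P$, so we may exchange $m$ and $p$ when proving Theorems 1 and 2.

### B. Obstructions to Continuous Design

We use the following standard facts [21].

- **(T1)** A continuous map $\mathbb S^j\to\mathbb R^k$ with $k\le j$ identifies a pair of antipodal points (Borsuk–Ulam).
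- **(T2)** An open subset of $\mathbb R^k$ has no cohomology in degrees $\ge k$.
- **(T3)** The $n\times j$ matrices of rank $j$ deformation retract onto the Stiefel manifold, which is closed and has dimension $jn-j(j+1)/2$. For $j<n$, the map from $SO(n)$ that keeps the first $j$ columns is injective in cohomology [21, Sec. 3.D].

The key step is a Borsuk–Ulam theorem for polynomial vectors that are coprime to a moving denominator.

**Lemma 1.** Let $q\in\{1,2,4,\dots\}$. There are a compact manifold $M$, an involution $\xi\mapsto-\xi$ of $M$, and polynomials $a_\xi\in\mathbb R[s]$, $c_\xi\in\mathbb R[s]^r$ depending continuously on $\xi$, such that:

1. $a_\xi$ is monic of degree $q$, its roots sum to zero, and $a_\xi(-1)\ne0$;
2. $\deg c_\xi<q$, and $c_\xi$ is nonzero at every root of $a_\xi$;
3. $a_{-\xi}=a_\xi$ and $c_{-\xi}=-c_\xi$;
4. every continuous odd map $M\to\mathbb R^{N'}$ with $N'<qr$ has a zero.

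The next lemma identifies a vector that a stabilizing policy must keep nonzero.

**Lemma 2.** Let $\alpha$ be monic of degree $\nu$, with roots summing to zero. Let $b\in\mathbb R[s]^m$ and $c=\sum_ic_is^i\in\mathbb R[s]^p$ be nonzero at every root of $\alpha$, with $\deg b+\deg c<\nu$. Then $cb^\top/\alpha$ has a minimal realization of order $\nu$ that is continuous in the coefficients. If a policy stabilizes this realization, and either $D_c=0$ or $\deg b+\deg c\le\nu-2$, then
$$v:=\sum_iA_c^iB_cc_i\ne0. \tag{13}$$

For Theorem 2, define for $\omega\in\mathbb R^{2n-2}$
$$a_\omega=s^{n-1}+\sum_{i=0}^{n-2}\omega_is^i,\qquad c_\omega=1+\sum_{i=0}^{n-2}\omega_{n-1+i}s^i.$$
Let $\mathbb D$ be a closed ball about the origin on which $a_\omega,c_\omega$ are coprime and $a_\omega(1)\neq0$. For $\omega\in\mathbb D$ and $\delta>0$, let $\Sigma(\omega,\delta)\in\mathcal P$ have transfer matrix
$$\Big(\frac{c_\omega(s)}{a_\omega(s)}+\frac{\delta}{s-1}\Big)e_1e_1^\top. \tag{14}$$

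**Lemma 3.** Fix $N$.

1. There is $\delta_1>0$ such that no policy of order $N$ stabilizes both $\Sigma(\omega,\delta)$ and $\Sigma(-\omega,\delta')$ when $\omega$ is on the boundary of $\mathbb D$ and $0<\delta,\delta'\le\delta_1$.
2. For every compact $\mathcal K\subset\mathbb K_N$ and all sufficiently small $\delta>0$, no policy in $\mathcal K$ stabilizes any $\Sigma(\omega,\delta)$ with $\omega\in\mathbb D$.

### C. Convergence of the Actor-Critic Controller

We write $\lesssim$ for inequalities up to a constant that depends only on the plant, the design, the dither, and a bounded set of initial conditions.

**Lemma 4.** If $\Phi(S,\kappa)$ is bounded and Lipschitz, then $\Delta_\rho\,\Phi(S(\Gamma),\kappa)$, set to zero when $\Delta_\rho=0$, is locally Lipschitz in $(\Gamma,\kappa)$ on $\Gamma\succeq0$.

In particular, Algorithm 1 has the form (4). The next two lemmas do not assume that the signals are bounded.

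**Lemma 5.** Consider (1), (9), (10), (12) with any $C^1$ policy signal $\kappa(t)$ satisfying $|\dot\kappa|\le d_0$. There is an integer $j_0$ such that
$$\lambda_\rho(\Gamma(t))\gtrsim(1+|\kappa(t)|)^{-j_0},\qquad t\ge3\pi.$$

**Lemma 6.** Under the same hypotheses, $|S(\Gamma(t))-\Pi|\lesssim e^{-t/4}$ for $t\ge3\pi$.

**Proposition 2.** Let Assumption 1 hold and $\Sigma\in\mathcal U$. The closed loop with Algorithm 1 has a UGAS periodic orbit on which $\theta=\mathcal T(\Sigma)$ and $(x,\eta)$ is proportional to $\varepsilon$.

*Proof.* By (11), $|\dot\theta|\le1$ and $|\dot\kappa|\le d_0$. Given $\theta(\cdot)$, the equations for $(x,\eta,\zeta)$ are linear, and so is the equation for $\Gamma$ given $\zeta$. Solutions are therefore complete. All estimates below are uniform over a compact set of initial conditions.

Let $\theta^\star=\mathcal T(\Sigma)$. By Lemma 6 and (7), after a fixed time we have $\sigma(S)\gtrsim1$ and $|\hat\theta(S)-\theta^\star|\lesssim e^{-t/4}$. Equation (11) then reads
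$$\dot\theta=-d_0\gamma(t)(\theta-\theta^\star)+O(e^{-t/4}),\qquad0<\gamma(t)\le1. \tag{15}$$
Hence $\theta$ is bounded. Lemma 5 now gives $\Delta_\rho\ge\lambda_\rho^\rho\gtrsim1$, so $\gamma(t)\gtrsim1$. Since $d_0$ is periodic with positive mean, (15) implies $\theta\to\theta^\star$ exponentially.

The vector $(x,\eta,\zeta)$ obeys a linear equation forced by $d_1$, whose matrix converges exponentially to a Hurwitz matrix. It thus converges exponentially to the periodic solution of the limit equation, which is proportional to $\varepsilon$. By (10), $\Gamma$ also converges exponentially to a periodic function of $\tau$.

The resulting closed curve $\mathcal A$ is the $\omega$-limit set of every solution, so it is invariant. It attracts compact sets uniformly, with uniformly bounded solutions. To prove stability, fix $\epsilon>0$ and choose $T$ such that solutions from the unit neighborhood of $\mathcal A$ stay within $\epsilon$ after time $T$. Invariance and continuous dependence give the same bound on $[0,T]$ for solutions starting close enough to $\mathcal A$. ∎

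### D. Proof of the Main Results

*1) Proof of Theorem 1:* For $G=e_1e_1^\top/s^n$, equation (2) gives $\chi=s^n\det(sI-A_c)-Y$ with $\deg Y\le N$. If $N<n-1$, the coefficient of $s^{n-1}$ vanishes and $\chi$ is not Hurwitz. Hence $N\ge n-1$.

Apply Lemma 1 with $q=\nu/2$. Pad $c_\xi$ with zeros to obtain a $p$-vector, still denoted $c_\xi$, and an $m$-vector $b_\xi$. Define
$$G_\xi=\frac{c_\xi b_\xi^\top}{a_\xi^2},\qquad G_0=\frac{e_1e_1^\top}{(s+1)^{n-\nu}},$$
with $G_0=0$ if $n=\nu$. Lemma 2 applies to $G_\xi$, and $\deg b_\xi+\deg c_\xi\le\nu-2$. The two terms have disjoint poles, so $G_\xi+G_0$ is a plant $\Sigma_\xi\in\mathcal P$. It is continuous in $\xi$ and satisfies $\Sigma_{-\xi}=\Sigma_\xi$.

By Proposition 1, the policy $\kappa(\theta_*(\Sigma_\xi))$ is continuous and even in $\xi$. Regard a fixed minimal realization of $G_0$ as part of the policy. This leaves the closed loop unchanged and produces a continuous, even family of policies of order $N'=N+n-\nu$ that stabilize $G_\xi$.

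For this family, the vector $v(\xi)\in\mathbb R^{N'}$ in (13) is continuous and odd. It never vanishes, by Lemma 2. Lemma 1 therefore gives
$$N+n-\nu\ge qr=\nu r/2.$$
Adding the two bounds yields $2N\ge\nu r/2+\nu-1>nr/4$.

For the last statement, we may assume $p=r$ and $m\ge nr$. Apply Lemma 1 with $q=n$. Let $b_\xi\in\mathbb R^m$ be the constant vector that lists the $nr$ coefficients of $c_\xi$, padded with zeros. It is nonzero and odd in $\xi$, so $c_\xi b_\xi^\top/a_\xi$ is a continuous, even family in $\mathcal P$. Since $D_c=0$, Lemma 2 again gives a nonvanishing odd map into $\mathbb R^N$. Hence $N\ge nr$. ∎

*2) Proof of Theorem 2:* Take $\delta_1$ from Lemma 3. Apply the second part of that lemma to
$$\mathcal K=\{\kappa(\theta_*(\Sigma(\omega,\delta_1))):\omega\in\mathbb D\}$$
to obtain a value $\delta_0\in(0,\delta_1)$. The cylinder $\mathbb D\times[\delta_0,\delta_1]$ is a centrally symmetric convex body in $\mathbb R^{2n-1}$. Two antipodal points of its boundary lie either on the lateral surface or on opposite end faces. In both cases, Lemma 3 shows that $\theta_*$ takes different values at the corresponding plants. By (T1), $k\ge2n-1$.

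For the other bound, assume $p=\bar r\ge2$, since the case $\bar r=1$ is trivial. For $l=(l_1,\dots,l_n)\in(\mathbb S^{p-1})^n$, consider the minimal triple
$$A=\operatorname{diag}(1,\dots,n),\qquad B=(1,\dots,1)^\top e_1^\top,\qquad C=[l_1\ \cdots\ l_n].$$
Let $a(s)=\det(sI-A)$ and $Y(s)=\det(sI-A_c)\,e_1^\top K(s)$. The coefficients of the polynomial row $Y$ are continuous functions of the policy alone. A monic Hurwitz polynomial is positive on the positive real axis, so (2) gives
$$0<\chi(i)=-a'(i)Y(i)\,l_i,\qquad i=1,\dots,n. \tag{16}$$

Define $\Psi(\theta)=(-a'(i)Y(i)^\top)_{i=1}^n$ on the compact set of values that $\theta_*$ takes on this family. Extend $\Psi$ continuously to $\mathbb R^k$ by Tietze's theorem, and let $\Omega$ be the open preimage of $(\mathbb R^p\setminus\{0\})^n$. By (16), straight lines give a homotopy in $(\mathbb R^p\setminus\{0\})^n$ from $\Psi\circ\theta_*$ to the inclusion of $(\mathbb S^{p-1})^n$. Thus $\Psi\circ\theta_*$ is nonzero in cohomology of degree $n(p-1)$. It factors through $\Omega$, so (T2) gives $k>n(p-1)$. ∎

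*3) Proof of Theorem 3:* Let $E=[e_1\ \cdots\ e_j]$. Choose a controllable pair $(A_0,B_0)$ made of $j$ nonempty chains of integrators, driven by the first $j$ inputs and ordered so that $A_0E=0$. Consider the plants $(TA_0T^\top,TB_0,I)$ with $T\in SO(n)$.

Let $K_1$ consist of the first $j$ rows of the gain assigned by Proposition 1. The matrix $K_1TE$ is invertible. Indeed, if $K_1TEv=0$, then $TEv$ lies in the kernel of the closed-loop matrix. Write its polar decomposition as $K_1TE=O_TP_T$, where $O_T\in O(j)$ and $P_T\succ0$ are continuous in $T$.

We have $(TE)^\top K_1^\top O_T=P_T$, so the segment from $K_1^\top O_T$ to $TE$ consists of matrices of rank $j$. By (T3), the map $T\mapsto K_1^\top O_T$ is nonzero in cohomology of degree $jn-j(j+1)/2$.

Extend $K_1$, as a function of $\theta$, to $\mathbb R^k$, and let $\Omega$ be the open set on which it has rank $j$. The map factors through $\Omega\times O(j)$. By (T2) and the Künneth formula,
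$$k-1+\frac{j(j-1)}2\ \ge\ jn-\frac{j(j+1)}2.$$
This is $k\ge j(n-j)+1$. Finally, $j(n-j)\ge mn/2$ if $m\le n/2$, and $j(n-j)+1>n^2/4\ge mn/4$ otherwise. ∎

*4) Proof of Theorem 4:* By Proposition 2, it suffices to verify Assumption 1.

For the first item, let $E=O_n$ if $p\le m$ and $E=C_n^\dagger$ otherwise, where $\dagger$ denotes the pseudoinverse. Then $E\in\mathbb R^{nr\times n}$ has full column rank. Using (3), set
$$A_c=EA^\star E^\dagger-(I-EE^\dagger),\qquad B_c=EB^\star,\qquad C_c=C^\star E^\dagger.$$
This policy is the LQG compensator on the range of $E$, together with decoupled modes at $-1$. Under $x\mapsto Tx$ we have $E\mapsto ET^{-1}$ and $E^\dagger\mapsto TE^\dagger$. The three matrices are therefore invariant and define a smooth map on $\mathcal P$.

By Whitney's theorem [22, Thm. 6.15], there is a proper smooth embedding $\mathcal T:\mathcal P\to\mathbb R^{2n(m+p)+1}$. Smooth functions on a properly embedded submanifold extend to the ambient space. Extending $(A_c,B_c,C_c)$ and setting $D_c=0$ defines $\kappa$.

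For the second item, write $G=c/a$ with $a$ monic. By coprimeness, the equation $aX-cY=(s+1)^{2n-1}$ has a unique solution with $X$ monic of degree $n-1$ and $\deg Y\le n-1$, and the solution is smooth in the plant. Let $\mathcal T$ list its $2n-1$ free coefficients, and let $\kappa$ be the companion realization of $Y/X$.

For the third item, let $\mathcal T$ be the LQR gain of $(CAC^{-1},CB)$ with weights $Q,R$, and let $\kappa$ be the identity. ∎

*5) Proof of Theorem 5:* We combine the critic with the dense curve of [4]. Choose a smooth $\kappa:\mathbb R\to\mathbb K_{n-1}$ with $|\kappa'|\le1$ such that $\kappa([\theta,\infty))$ is dense for every $\theta$. Let $\mathcal G$ be the set of pairs $(S,\kappa)$ such that $S\in\mathcal O$ and the loop formed by $\hat\Sigma(S)$ and $\kappa$ has all its poles in $\operatorname{Re}s\le-1$. Replace (11) by
$$\dot\theta=d_0\,\frac{\Delta_\rho}{1+\Delta_\rho}\min\big\{1,\operatorname{dist}\big((S(\Gamma),\kappa(\theta)),\mathcal G\big)\big\}.$$
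This law is locally Lipschitz by Lemma 4 and satisfies $|\dot\kappa|\le d_0$. Solutions are complete as before, and $S\to\Pi$ by Lemma 6.

By the pole placement theorem of [3], there is a closed ball $\mathbb B\subset\mathbb K_{n-1}$ of policies that place all closed-loop poles of $\Sigma$ in $\operatorname{Re}s<-1$. After some time $T$, we have $\{S\}\times\mathbb B\subset\mathcal G$. The curve $\kappa$ maps some interval to the right of $\theta(T)$ into $\mathbb B$, and $\theta$ cannot cross that interval. Being nondecreasing, $\theta$ has a finite limit $\theta_\infty$.

Lemma 5 now bounds $\Delta_\rho$ away from zero for large $t$. Hence $(\Pi,\kappa(\theta_\infty))$ lies in the closure of $\mathcal G$, for otherwise $\theta$ would diverge. By (7) and continuity of eigenvalues, $\kappa(\theta_\infty)$ stabilizes $\Sigma$. The matrix governing $(x,\eta,\zeta)$ then converges to a Hurwitz matrix, so all signals are bounded. ∎

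## VI. Examples

### A. A Mass on a Rail

A unit mass slides on a straight rail with unknown direction $l\in\mathbb S^2$. The input is a force in $\mathbb R^3$ and the output is the position in $\mathbb R^3$, so $G=ll^\top/s^2$. If $l$ is known, the first-order policy $K=-ll^\top(s+1)/(s+2)$ gives the Hurwitz polynomial $s^3+2s^2+s+1$.

No controller (4) with $N\le2$ robustly learns to stabilize this family. The directions $l$ and $-l$ describe the same plant, so the map $l\mapsto B_cl\in\mathbb R^N$ obtained from Proposition 1 is odd. It has a zero by (T1), which contradicts Lemma 2. Order three is sufficient, as $K=-I(s+1)/(s+2)$ shows.

### B. Size of the Gap

Let $n=m=p=32$. Convergence to a stabilizing policy is possible with $31$ policy states and one tuned parameter. Robust learning requires at least $512$ policy states and $993$ tuned parameters. With $1024$ states and $4097$ parameters, one can robustly learn the LQG compensator.

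## VII. Conclusions

We have quantified the cost of asking for an asymptotically stable attractor in on-policy learning. For locally Lipschitz controllers that handle all minimal plants of order $n\ge2$, the policy needs $\Theta(n\min\{m,p\})$ states and $\Theta(n\max\{m,p\})$ tuned parameters. These sizes are necessary for stabilization alone and sufficient for LQG optimality. The exact constants for general multivariable plants remain open, as does the question of whether the least order depends on the binary expansion of $n$.

## VIII. Appendix

### A. Proofs

*Proof of Lemma 1.* For $q=1$, take $M=\mathbb S^{r-1}$, $a_\xi=s$, and $c_\xi=\xi$, and use (T1). Now let $q=2^{t+1}$.

**The manifold.** Let $S_t$ be the unit sphere of $\mathbb C^{2^tr}$, and regard $\mathbb S^1$ as a subset of $\mathbb C$. Define
$$M_0=S_0,\qquad M_{t+1}=(\mathbb S^1\times M_t\times M_t)\big/\big((\omega,\xi,\xi')\sim(-\omega,\xi',\xi)\big).$$
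The identification has no fixed points, so $M_t$ is a closed connected manifold of dimension $2^{t+1}r-1=\dim S_t$. The involution is the antipodal map on $M_0$ and $[\omega,\xi,\xi']\mapsto[\omega,-\xi,-\xi']$ on $M_{t+1}$. We take $M=M_t$.

**The polynomials.** To $\xi\in M_t$ we attach $2^t$ labeled points $(\lambda,l)\in\mathbb C\times S_0$. A point $l\in M_0$ gives $(0,l)$. The class $[\omega,\xi,\xi']$ gives $((\lambda+\omega)/3,l)$ for each $(\lambda,l)$ attached to $\xi$, and $((\lambda-\omega)/3,l)$ for each $(\lambda,l)$ attached to $\xi'$. This rule respects the identification. By induction, the numbers $\lambda$ have modulus less than $1/2$, are distinct, and sum to zero. The involution fixes them and negates all labels.

Let $a_\xi$ be the monic polynomial whose roots are the numbers $\mathrm i+\lambda$ and their conjugates. These are $q$ distinct nonreal numbers with sum zero. Let $c_\xi$ be the polynomial vector of degree less than $q$ that equals $l$ at $\mathrm i+\lambda$ and $\bar l$ at the conjugate point. It is real by uniqueness of interpolation, and it is continuous in $\xi$. Items 1–3 follow.

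**An odd map of odd degree.** Define smooth odd maps $g_t:M_t\to S_t$ by $g_0=\mathrm{id}$ and
$$g_{t+1}[\omega,\xi,\xi']=\tfrac12\big(g_t(\xi)+g_t(\xi'),\ \omega\,(g_t(\xi)-g_t(\xi'))\big).$$
The value has unit norm by the parallelogram law. Since $g_t$ is odd, the involution of $M_t$ is free.

Suppose $g_t$ has odd degree. Factor $g_{t+1}$ as
$$M_{t+1}\longrightarrow(\mathbb S^1\times S_t\times S_t)/\!\sim\ \longrightarrow S_{t+1},$$
where the first arrow applies $g_t$ to both factors. If $y$ is a regular value of $g_t$ with $h$ preimages, then $[1,y,y]$ is a regular value of the first arrow with $h^2$ preimages. That arrow therefore has odd degree.

For the second arrow, take $(\alpha,\beta)\in S_{t+1}$ with $\alpha^*\beta\ne0$. Its preimages have the form $[\omega,\alpha+\bar\omega\beta,\alpha-\bar\omega\beta]$. Both vectors have unit norm exactly when $\operatorname{Re}(\bar\omega\,\alpha^*\beta)=0$. The two solutions $\pm\omega$ give the same class, which depends smoothly on $(\alpha,\beta)$. So the second arrow has a smooth inverse over a nonempty open set, and its degree is odd. By induction, every $g_t$ has odd degree.

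**Item 4.** Let $\gamma\in H^1(M/\pm)$ be the class of the double cover $M\to M/\pm$. Any odd map $M\to\mathbb S^j$ induces a map to $\mathbb{RP}^j$ that pulls the class of the antipodal cover back to $\gamma$. The map $M/\pm\to\mathbb{RP}^{qr-1}$ induced by $g_t$ has odd degree, so $\gamma^{qr-1}\ne0$. A nonvanishing odd map into $\mathbb R^{N'}$ normalizes to an odd map into $\mathbb S^{N'-1}$, which forces $\gamma^{N'}=0$. Hence $N'\ge qr$. ∎

*Proof of Lemma 2.* Let $(A,\mathbf b,\mathbf c^\top)$ be the companion realization of $1/\alpha$. Denote the scalar entries of $b,c$ by $b^{(j)},c^{(i)}$. Let $B$ have columns $b^{(j)}(A)\mathbf b$, and let $C$ have rows $\mathbf c^\top c^{(i)}(A)$. The identity
$$s^i(sI-A)^{-1}=(sI-A)^{-1}A^i+\sum_{j<i}s^{i-1-j}A^j \tag{17}$$
shows that $C(sI-A)^{-1}B$ is the strictly proper part of $cb^\top/\alpha$, which is all of it. If $h^\top A=\lambda h^\top$ with $h\neq0$, then $h^\top B=(h^\top\mathbf b)\,b(\lambda)^\top\ne0$. So $(A,B)$ is controllable, and observability follows in the same way.

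Suppose $v=0$. By (17) applied to $A_c$, the product $K(s)c(s)$ equals $D_cc(s)$ plus a polynomial of degree less than $\deg c$. Under either hypothesis, $b^\top Kc$ is a polynomial of degree at most $\nu-2$. Equation (2) becomes
$$\chi=\det(sI-A_c)\,\big(\alpha-b^\top Kc\big).$$
The second factor is a monic polynomial of degree $\nu$ whose roots sum to zero. Hence $\chi$ is not Hurwitz. ∎

*Proof of Lemma 3.* Let $X=\det(sI-A_c)$ and $Y=XK_{11}$, both of degree at most $N$. For (14), equation (2) reads
$$\chi=(s-1)(a_\omega X-c_\omega Y)-\delta a_\omega Y. \tag{18}$$
By Hurwitz's theorem, a locally uniform limit of polynomials without zeros in $\operatorname{Re}s>0$ either has no zeros there or vanishes identically.

If the first claim fails, there is a sequence of counterexamples with $\delta,\delta'\to0$. Normalize the coefficient vector of $(X,Y)$ to unit length. Along a subsequence, $(X,Y)\to(X_*,Y_*)\ne0$ and $\omega\to\omega_*\ne0$. The limit of (18) vanishes at $s=1$, hence identically. Applying this to both plants gives
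$$a_{\omega_*}X_*=c_{\omega_*}Y_*,\qquad a_{-\omega_*}X_*=c_{-\omega_*}Y_*.$$
Thus $Y_*\neq0$ and $c_{\omega_*}/a_{\omega_*}=c_{-\omega_*}/a_{-\omega_*}$. Both fractions are coprime with monic denominators, so $\omega_*=-\omega_*$, a contradiction.

If the second claim fails, let $\delta\to0$ along counterexamples whose policies converge in $\mathcal K$ and whose points $\omega$ converge in $\mathbb D$. Without normalization, (18) converges to a monic polynomial that vanishes at $s=1$. This again contradicts Hurwitz's theorem. ∎

*Proof of Lemma 4.* Let $\Delta_j^{(i)}$ be the $j$th elementary symmetric function of the eigenvalues with $\lambda_i$ omitted. Since $\Delta_j=\Delta_j^{(i)}+\lambda_i\Delta_{j-1}^{(i)}$, the sum in (8) telescopes. On the $i$th eigenvector of $\Gamma$, the matrix $S(\Gamma)$ has eigenvalue
$$\Delta_\rho^{(i)}/\Delta_\rho\in[0,1]. \tag{19}$$

Let $\Delta,\Delta'>0$ and $S,S'$ be the values of $\Delta_\rho$ and $S(\cdot)$ at two points. Because $|S'|\le1$,
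$$\Delta\,|S-S'|\le|\Delta S-\Delta'S'|+|\Delta-\Delta'|.$$
Consequently, $|\Delta\Phi(S,\kappa)-\Delta'\Phi(S',\kappa')|$ is at most a constant times
$$|\Delta S-\Delta'S'|+|\Delta-\Delta'|+\Delta|\kappa-\kappa'|.$$
Both $\Delta_\rho$ and $\Delta_\rho S(\Gamma)$ are polynomial in $\Gamma$, which gives the Lipschitz estimate. If $\Delta$ or $\Delta'$ is zero, the difference is at most $|\Delta-\Delta'|\sup|\Phi|$. ∎

*Proof of Lemma 5.* By (1) and (10), in the sense of distributions,
$$\Lambda(\partial)\zeta=J(x,u,\partial u,\dots,\partial^{3n}u). \tag{20}$$
Let $v\in\mathcal B$ be a unit vector. Then $\Lambda(\partial)v^\top\zeta=\xi^\top x+\beta(\partial)^\top u$, where the vector $\xi$ and the coefficients of $\beta$ are the components of $J^\top v\ne0$. With $a(s)=\det(sI-A)$, we obtain
$$(a\Lambda)(\partial)\,v^\top\zeta=h_v(\partial)^\top u,\qquad h_v^\top=\xi^\top\operatorname{adj}(sI-A)B+a\beta^\top.$$
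If $h_v=0$, then $\xi^\top(sI-A)^{-1}B+\beta^\top=0$. This forces $\beta=0$ and, by controllability, $\xi=0$. Hence the coefficient norm satisfies $|h_v|\gtrsim1$, uniformly in $v$. Also $\deg h_v\le4n$.

Consider a time interval $I$ on which $\tau$ runs through $[0,\pi]$ modulo $2\pi$. The policy is constant on $I$, so the loop is time-invariant there and
$$\chi(\partial)u=W(\partial)d_1.$$
Here $W$ is $\chi$ times the closed-loop transfer matrix from $d_1$ to $u$. It is a matrix polynomial with leading term $s^{n+N}I_m$, and the coefficients of $\chi$ and $W$ are polynomial in $\kappa$. Setting $g^\top=h_v^\top W$, we have on $I$
$$(\chi a\Lambda)(\partial)\,v^\top\zeta=g(\partial)^\top d_1,\qquad\deg g\le L. \tag{21}$$
Since $W$ is monic, back substitution recovers $h_v$ from $g$. Thus $1\lesssim|h_v|\lesssim(1+|\kappa|)^{j_1}|g|$ for some integer $j_1$.

Sinusoids of distinct frequencies are linearly independent on any interval, and a nonzero polynomial of degree at most $L$ cannot have $2L$ roots. By (9), the map $g\mapsto g(\partial)^\top d_1|_I$ is therefore injective in degree at most $L$. Hence there are finitely many smooth functions $\phi_i$ of the phase, with compact support in $(0,\pi)$, such that
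$$|g|\lesssim\sum_i\Big|\int_I\phi_i\,g(\partial)^\top d_1\,dt\Big|.$$
Substitute (21), integrate by parts, and apply the Cauchy–Schwarz inequality. For some integer $j_0$, this gives
$$\int_I(v^\top\zeta)^2dt\gtrsim(1+|\kappa|)^{-j_0}.$$

For $t\ge3\pi$, the interval $[t-3\pi,t]$ contains such an $I$, and the policy on $I$ differs from $\kappa(t)$ by at most $3\pi$. By (10), $v^\top\Gamma(t)v\gtrsim(1+|\kappa(t)|)^{-j_0}$. Since $\dim\mathcal B=\rho$, the Courant–Fischer theorem completes the proof. ∎

*Proof of Lemma 6.* Let $v\in\mathcal B^\perp$ be a unit vector. By (20), $\Lambda(\partial)v^\top\zeta=0$, so $v^\top\zeta(t)$ is $e^{-t}$ times a polynomial of degree at most $3n$. The coefficients are controlled by $\sup_{[0,1]}|\zeta|\lesssim1$. Equation (10) then gives
$$v^\top\Gamma(t)v\lesssim e^{-t}. \tag{22}$$
By the Courant–Fischer theorem, $\lambda_{\rho+1}\lesssim e^{-t}$. By Lemma 5 and $|\dot\kappa|\le1$, we have $\lambda_\rho\gtrsim(1+t)^{-j_0}$.

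Let $\Pi_t$ project onto the span of the last $\bar n-\rho$ vectors of an ordered orthonormal eigenbasis of $\Gamma(t)$. Every monomial of $\Delta_\rho$ other than $\lambda_1\cdots\lambda_\rho$ is at most $\lambda_{\rho+1}/\lambda_\rho$ times that one. So (19) implies
$$|S(\Gamma)-\Pi_t|\lesssim\lambda_{\rho+1}/\lambda_\rho.$$
Next, (22) gives $\lambda_\rho|(I-\Pi_t)v|^2\lesssim e^{-t}$ for all unit $v\in\mathcal B^\perp$. The projectors $\Pi_t$ and $\Pi$ have equal rank, so
$$|\Pi_t-\Pi|=|(I-\Pi_t)\Pi|\lesssim(1+t)^{j_0/2}e^{-t/2}.$$
Adding the two estimates proves the claim. ∎

## References

[1] M. Borghesi, A. Bosso, and G. Notarstefano, "MR-ARL: Model reference adaptive reinforcement learning for robustly stable on-policy data-driven LQR," arXiv:2402.14483, 2024.

[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton Univ. Press, 2012.

[3] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

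[4] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[5] C. I. Byrnes, U. Helmke, and A. S. Morse, "Necessary conditions in adaptive control," in *Modelling, Identification and Robust Control*. North-Holland, 1986.

[6] J. P. Hespanha, D. Liberzon, and A. S. Morse, "Overcoming the limitations of adaptive control by means of logic-based switching," *Syst. Control Lett.*, vol. 49, 2003.

[7] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," arXiv:2505.22505, 2025.

[8] W. Li, B. Yi, P. J. Antsaklis, and H. Lin, "Data-driven linear quadratic control using output-feedback via non-minimal realization," arXiv:2605.16752, 2026.

[9] Q. Chen, M. Liu, L. Wang, Z. Lin, and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

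[10] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393, 2021.

[11] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[12] M. Hazewinkel, "Moduli and canonical forms for linear dynamical systems II: The topological case," *Math. Syst. Theory*, vol. 10, 1977.

[13] D. F. Delchamps, "Global structure of families of multivariable linear systems with an application to identification," *Math. Syst. Theory*, vol. 18, 1985.

[14] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[15] R. Karasev, A. Hubard, and B. Aronov, "Convex equipartitions: The spicy chicken theorem," *Geom. Dedicata*, vol. 170, 2014.

[16] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

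[17] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *Int. J. Control*, vol. 81, 2008.

[18] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, 1966.

[19] H. P. Decell, "An application of the Cayley–Hamilton theorem to generalized matrix inversion," *SIAM Rev.*, vol. 7, 1965.

[20] H. Elliott, R. Cristi, and M. Das, "Global stability of adaptive pole placement algorithms," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[21] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[22] J. M. Lee, *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.
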